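# A Sharp Step-Size Threshold for Unfolded GNNs to Reproduce Implicit GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded graph neural networks (UGNNs) are built from descent steps on an energy, which forces their propagation weights to be symmetric. Implicit GNNs (IGNNs) solve a fixed-point equation and have no such constraint. Yang et al. (2021) asked when the former can reproduce the latter. We show that for convex energies with quadratic graph coupling, the answer is decided by the step size. Write the step as $a/\mathcal L$, where $\mathcal L$ is the largest curvature of the quadratic term. If $a>4\kappa^2/(1+\kappa^2)$, then every IGNN with width $d$, weight norm at most $\kappa<1$ and a smooth monotone activation is reproduced exactly by one convex UGNN of width $16d+1$. The same UGNN serves all graphs, and its layers converge geometrically. If $a<4\kappa^2/(1+\kappa^2)$, then some two-channel IGNN of this kind cannot be approached faster than polynomially in the depth by any convex UGNN of any width. The usual step $1/\mathcal L$ therefore breaks down at $\kappa=1/\sqrt3$, while the stable range $a<2$ is exactly what is needed to cover every $\kappa<1$. We also find the critical step of each individual linear IGNN, and the threshold for positive semi-definite UGNN weights.

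## 1 Introduction

Two families of graph neural networks propagate information over long distances by repeating one layer. An *implicit* GNN (Gu et al., 2020) defines its node embeddings as the fixed point of a contraction. An *unfolded* GNN produces them by proximal gradient descent on a graph-regularized energy. Descent brings convergence guarantees, but the weights of a UGNN are second derivatives of its energy and must be symmetric.

Yang et al. (2021) compared the two families and argued that this symmetry costs little. They showed that a $K$-layer graph convolutional network can be embedded in a UGNN that is $K+1$ times wider, with an energy that need not be convex. For fixed points, they stated an equivalence for linear activations. For nonlinear activations they gave a sufficient condition within one family of proximal operators, and left necessary conditions open.

We determine how far such an equivalence can be pushed. The UGNN may use any convex node penalty, but one network must work on all graphs and all bounded inputs. The deciding quantity is the step size, which enters the analysis of Yang et al. through their convergence conditions.

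Sections 2 and 3 define the models. Section 4 reviews earlier work and states the results, and all proofs are in the Appendix. Our contributions are as follows:

- Above an explicit step size, a convex UGNN of width $O(d)$ converges exactly to the fixed point of a nonlinear IGNN with asymmetric weights. The readout is linear, and no part of the network depends on a target accuracy.
- Below the same step size we prove a lower bound that holds for every width, every convex penalty, and every Lipschitz encoder and decoder. At bounded gain, the depth needed for accuracy $\epsilon$ jumps from $O(\log(1/\epsilon))$ to $\epsilon^{-\Omega(1)}$.
- For linear IGNNs we compute the critical step from the eigenvalues of the weight matrix. This gives a valid replacement for the linear equivalence of Yang et al., which fails for non-real eigenvalues.

## 2 Basic Setup

A graph on $n$ nodes is represented by a symmetric non-negative matrix $P$ whose rows sum to one, and $\widetilde L=I-P$. For example, any undirected graph with Laplacian $L$ and maximum degree $\Delta$ gives $P=I-L/\Delta$.

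A signal $Z$ assigns a column vector $z_i$ to each node. The matrix $P$ acts across nodes. Weight matrices and nonlinear maps act on each node vector separately, so weight matrices commute with $P$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and

$$\|Z\|_\infty=\max_i|z_i|,\qquad \|Z\|_{\rm rms}^2=\frac1n\sum_i|z_i|^2 .$$

An *instance* is a pair $(P,X)$, of any size $n$, with $x_i\in\mathbb R^d$ and $\|X\|_\infty\le1$. Upper bounds will use the stronger norm $\|\cdot\|_\infty$, and lower bounds the weaker norm $\|\cdot\|_{\rm rms}$.

## 3 Overview of the Two Model Classes

### 3.1 Implicit GNNs

An IGNN of width $d$ maps an instance to the unique solution of

$$Y^*=\sigma(WPY^*+X). \tag{1}$$

Here $W\in\mathbb R^{d\times d}$ is any matrix with $\|W\|<1$, and $X$ stands for the output of the base predictor. The activation $\sigma:\mathbb R\to\mathbb R$ is non-decreasing, 1-Lipschitz and applied component-wise. We call it *smooth* if it is $C^3$ with bounded second and third derivatives. The identity, tanh, sigmoid and softplus are smooth.

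### 3.2 Convex Unfolded GNNs

A UGNN of width $m$ has an energy

$$\ell(Z)=\tfrac12\big\langle Z,(W_f+W_p\widetilde L)Z\big\rangle-\langle f(X),Z\rangle+\sum_i\phi(z_i), \tag{2}$$

with symmetric $W_f,W_p\in\mathbb R^{m\times m}$. Up to an additive constant, this includes the energy (12) that Yang et al. (2021) use for their comparison with IGNNs. The layers are

$$Z^{(0)}=f_0(X),\qquad Z^{(k+1)}=\mathrm{prox}_{\alpha\phi}\Big(Z^{(k)}-\alpha(W_f+W_p\widetilde L)Z^{(k)}+\alpha f(X)\Big), \tag{3}$$

where $\mathrm{prox}_{\phi}(u)=\arg\min_z\frac12|z-u|^2+\phi(z)$. The output at depth $K$ is $g(Z^{(K)})$. The node-wise maps $f_0$, $f$ and $g$ are arbitrary Lipschitz functions.

The UGNN is *convex* if $\phi$ is closed, proper and convex, and the quadratic term is convex on every graph. The eigenvalues of $\widetilde L$ range over $[0,2]$, so the second condition means $W_f\succeq0$ and $W_f+2W_p\succeq0$. The largest curvature of the quadratic term over all graphs is

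$$\mathcal L=\max\{\|W_f\|,\ \|W_f+2W_p\|\}.$$

We say that the UGNN has *relative step at most $a$* if $\alpha\mathcal L\le a$, and we always take $0<a\le2$. The descent guarantees of Yang et al. (Lemma 1 and Theorem 7) use $a\le1$. Their global convergence result (Theorem 3) uses $a<2$.

Finally, the *gain* is

$$G=\mathrm{Lip}(g)\big(\mathrm{Lip}(f_0)+\alpha\,\mathrm{Lip}(f)\big).$$

It is unchanged when the hidden state is rescaled. It matters only when comparing different networks, since for a single network it is a constant.

## 4 How Large a Step Do Asymmetric Weights Require?

Several earlier works simulate asymmetric computations by symmetric ones. Orponen (1996) simulates convergent threshold networks by Hopfield networks that contain a clock. The states there are discrete and the energy is not convex. Scellier and Mishra (2023) approximate ReLU networks by resistive circuits, using amplification that grows with the accuracy. Scurria et al. (2026) describe non-conservative dynamics by an indefinite energy on a doubled state space. For linear graph convolutions, Di Giovanni et al. (2023) show that being a gradient flow of a quadratic energy amounts to having symmetric weights.

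The closest construction is due to Xie et al. (2023). They factor the weights of a feedforward network so that each layer becomes a proximal operator, with a different penalty in each layer. We use their idea as one step. We also rely on the fact that descent on a convex function can follow intricate paths (Bolte and Pauwels, 2020) and need not select the minimizer of a natural regularizer (Dauber et al., 2020).

To our knowledge, no earlier result gives an exact, fixed-width convex simulation of general IGNN fixed points, or a lower bound in terms of the step size. Theorem 9 of Yang et al. (2021) addresses the linear case, but its proof treats a complex diagonal matrix as Hermitian. Appendix D gives a four-node counterexample to its statement.

### 4.1 Exact Equivalency Above the Threshold

For $0<\kappa<1$ define

$$a_\kappa=\frac{4\kappa^2}{1+\kappa^2}<2 .$$

**Theorem 1.** *Let $a>a_\kappa$, and fix an IGNN with $\|W\|\le\kappa$. There are constants $c>0$ and $0<q<1$ with the following properties.*

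*(i) If $\sigma$ is smooth, there is a single convex UGNN of width $16d+1$ and relative step at most $a$ such that, on every instance, $Z^{(k)}$ converges to a global minimizer of (2) and*

$$\|g(Z^{(k)})-Y^*\|_\infty\le cq^k\qquad\text{for all }k .$$

*(ii) For arbitrary $\sigma$ and every $K\ge1$, there is a convex UGNN of width $12d+1$, relative step at most $a$ and gain at most $c$ such that $\|g(Z^{(K)})-Y^*\|_\infty\le cq^K$ on every instance.*

*In both cases $g$ is linear, $f=0$, the matrices $W_f$ and $W_p$ are diagonal, and $\phi$ is finite and coercive.*

The UGNN weights do not mix channels at all. Instead, the hidden state lies in a subspace that turns from one layer to the next, and the overlap between consecutive subspaces supplies the asymmetry. One extra coordinate decays geometrically and serves as a clock. It lets a single convex penalty act differently at each depth.

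The energy has flat directions and many minimizers. It is the descent path that selects the one encoding $Y^*$.

### 4.2 A Lower Bound Below the Threshold

For a complex number with $|w|<1$, and for a matrix with $\|W\|<1$, define

$$a(w)=2-2\max_{\pm}\frac{1-|w|^2}{|1\pm w|^2},\qquad a(W)=\max\{a(w):w\text{ is an eigenvalue of }W\}. \tag{4}$$

**Theorem 2.** *Let $\sigma$ be the identity and let $a<a(W)$. There are $c,p>0$, depending only on $W$ and $a$, such that every convex UGNN with relative step at most $a$ and gain $G$ satisfies*

$$\sup_{(P,X)}\|g(Z^{(K)})-Y^*\|_{\rm rms}\ \ge\ c\,(1+KG)^{-p}\qquad\text{for all }K\ge1. \tag{5}$$

The width does not appear in (5). The bound also holds if the convex penalty changes from layer to layer, and if the supremum is restricted to unweighted simple regular graphs.

The proof extracts a polynomial graph filter from the nonlinear network. This filter is at most $2KG$ in modulus on a lens-shaped region of the complex plane, and the lens grows as the step shrinks. Once the lens contains a pole of the IGNN filter $(I-\lambda W)^{-1}$, fast approximation is impossible.

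Since $a(i\kappa)=a_\kappa$, the threshold in Theorem 1 cannot be lowered.

**Corollary 3.** *Let $W=\begin{pmatrix}0&-\kappa\\ \kappa&0\end{pmatrix}$ and $a<a_\kappa$, and let $\sigma$ be the identity, tanh or ReLU. Then (5) holds for some $c,p>0$ that do not depend on the UGNN. In particular, neither conclusion of Theorem 1 holds at any width.*

### 4.3 Linear Activations and Positive Semi-Definite Weights

For linear IGNNs, the lower bound is sharp for each individual weight matrix.

**Theorem 4.** *If $\sigma$ is the identity and $a>a(W)$, then the conclusion of Theorem 1(i) holds.*

Hence arbitrarily small steps suffice exactly when $a(W)\le0$. This means that every eigenvalue of $W$ lies in one of the two discs $|w\pm\frac12|\le\frac12$.

Many UGNNs also assume $W_p\succeq0$, so that the energy favors similar embeddings across edges. This changes the threshold.

**Theorem 5.** *Consider only convex UGNNs with $W_p\succeq0$. If $a>4\kappa/(1+\kappa)$, then both conclusions of Theorem 1 hold for every IGNN with $\|W\|\le\kappa$. If $a<4\kappa/(1+\kappa)$, then (5) holds for the linear IGNN with $d=1$ and $W=-\kappa$.*

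### 4.4 Recap of the Thresholds

The table lists the critical weight norm $\kappa$ for each relative step. Below it, all smooth IGNNs can be reproduced with geometric convergence. Above it, some cannot.

| UGNN propagation weights | Relative step $a$ | $a=1$ | $a\to2$ |
|---|---|---|---|
| Symmetric | $\sqrt{a/(4-a)}$ | $1/\sqrt3$ | $1$ |
| Positive semi-definite | $a/(4-a)$ | $1/3$ | $1$ |

## 5 Conclusions

We have located the step size at which convex UGNNs become able to reproduce contractive IGNNs. The main points and limitations are as follows:

- Symmetric weights do not prevent exact reproduction of a nonlinear asymmetric fixed point, and a constant factor in width is enough.
- The step size limits expressiveness in a way that no width or convex penalty can offset. No bound $a\le a_0$ with $a_0<2$ covers all contractive IGNNs.
- Theorem 1 concerns representation only. Its penalty is built for the given IGNN and is not component-wise. We have not optimized the constants, and we make no claim that training would find such a penalty.
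- We leave open the behavior exactly at the threshold, and whether Theorem 1(i) extends to ReLU. The lower bound does not cover graph attention or non-convex penalties.

## Appendix A. Notation Used in Proofs

Throughout the proofs,

$$b=a/2\in(0,1],\qquad Q_\pm(\lambda)=1-b\pm b\lambda,\qquad Q_\pm=Q_\pm(P).$$

A *proximal map* is $\mathrm{prox}_\phi$ for some closed proper convex $\phi$. Recall that $z=\mathrm{prox}_\phi(u)$ if and only if $u-z\in\partial\phi(z)$. An *isometry* is a matrix $E$ with $E^\top E=I$. We use the following classical facts.

**Proposition 6** (Moreau, 1965; Nesterov, 2003, Theorem 2.1.5). *A map on Euclidean space is proximal if and only if it is 1-Lipschitz and is the gradient of a convex function $\Theta$. In that case*

$$\Theta(u')-\Theta(u)-\langle\nabla\Theta(u),u'-u\rangle\ge\tfrac12|\nabla\Theta(u')-\nabla\Theta(u)|^2\quad\text{for all }u,u'.$$

A map $F:\mathcal S\to\mathbb R^D$ with $\mathcal S\subseteq\mathbb R^D$ is *$\mu$-almost proximal* if $F-\pi_0$ is $\mu$-Lipschitz on $\mathcal S$ for some proximal map $\pi_0$.

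## Appendix B. Proofs Related to UGNN Expressiveness

We first convert a class of layer-dependent computations into convex UGNNs (Sections B.1–B.3). We then show that IGNNs can be written in this class (Sections B.4 and B.5).

### B.1 Almost Proximal Maps

An almost proximal map can be read exactly from a proximal map in twice the dimension, with a small loss of amplitude. The proof ends with the standard convex interpolation argument; see Taylor et al. (2017).

**Lemma 7.** *Let $F$ be $\mu$-almost proximal on a nonempty set $\mathcal S\subseteq\mathbb R^D$, with $\mu>0$. There are a proximal map $\pi$ on $\mathbb R^{2D}$, numbers $c,s>0$ with $c^2+s^2=1$, and $\Lambda\in[e^{-6\mu},c]$ such that*

$$\begin{pmatrix}cI&sI\end{pmatrix}\pi(u,0)=\Lambda F(u)\qquad(u\in\mathcal S).$$

*If $0\in\mathcal S$ and $F(0)=0$, then $\pi(0)=0$.*

***Proof.*** Write $\pi_0=\nabla\Theta$. After subtracting a linear function from $\Theta$, we may assume $\pi_0(0)=0$. Put $\theta=\mu/(1+2\mu)$ and $c=(1+8\theta)^{-1/2}$, so that $c/s=(8\theta)^{-1/2}$. Define

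$$\psi(u)=(1-2\theta)\Theta(u)+\tfrac\theta2|u|^2,\qquad H(u)=\tfrac cs\big[(1-2\theta)(F(u)-\pi_0(u))-\theta u\big],$$

and let $z(u)=(\nabla\psi(u),H(u))$. Then $c\nabla\psi+sH=\Lambda F$, where $\Lambda=c(1-2\theta)\ge e^{-4\mu}e^{-2\mu}$. Also $z(0)=0$ if $F(0)=0$. It remains to find a proximal map with $\pi(u,0)=z(u)$.

Let $\Delta$ denote differences between two points $u,u'\in\mathcal S$. Since $(1-2\theta)\mu=\theta$, we have $|\Delta H|^2\le\frac\theta2|\Delta u|^2$. Convexity of the squared norm gives

$$|\Delta\nabla\psi|^2\le(1-2\theta)|\Delta\pi_0|^2+\tfrac\theta2|\Delta u|^2 .$$

Together with Proposition 6, these bounds yield

$$\psi(u')-\psi(u)-\langle\nabla\psi(u),u'-u\rangle\ge\tfrac{1-2\theta}2|\Delta\pi_0|^2+\tfrac\theta2|\Delta u|^2\ge\tfrac12|\Delta z|^2. \tag{6}$$

Write $\bar u=(u,0)$ and define the affine functions

$$l_u(\zeta)=\langle\bar u-z(u),\zeta\rangle-\psi(u)+\tfrac12|z(u)|^2,\qquad \phi=\sup_{u\in\mathcal S}l_u .$$

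Expanding shows that $l_u(z(u))-l_{u'}(z(u))$ is the left side of (6) minus its right side, so it is non-negative. Thus the supremum at $z(u)$ is attained by $l_u$. It follows that $\bar u-z(u)\in\partial\phi(z(u))$, which says that $\mathrm{prox}_\phi(\bar u)=z(u)$. ∎

### B.2 Turning Subspaces

Split $\mathbb R^D$ into three blocks: a *memory* block and two *ports*, labeled $+$ and $-$. Let $\mathcal Q$ act on signals as $I$, $Q_+$ and $Q_-$ on these blocks. We split $\mathbb R^{4D}$ in the same way, with each block four times larger, and use the same symbol $\mathcal Q$. Block-diagonal matrices, including those between the two spaces, commute with $\mathcal Q$.

A *program* is a finite or infinite recursion

$$V_0=F_0(X),\qquad V_k=F_k(C\mathcal QV_{k-1})\quad(k\ge1). \tag{7}$$

Here $F_0$ is Lipschitz, and $C$ is block-diagonal with $\|C\|\le1$. The matrix $C$ need not be symmetric. For $k\ge1$, the map $F_k$ is $\mu_k$-almost proximal on a set that contains its arguments on all instances.

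The next lemma absorbs $C$ into a change of subspace, following the idea of Xie et al. (2023).

**Lemma 8.** *For every program there are proximal maps $\pi_k$ on $\mathbb R^{4D}$, block-diagonal isometries $B_k:\mathbb R^D\to\mathbb R^{4D}$, and numbers $\Lambda_k,c_k$ such that, on every instance, the signals $Z_0=B_0V_0$ and $Z_k=\pi_k(\mathcal QZ_{k-1})$ satisfy*

$$B_k^\top Z_k=\Lambda_kV_k,\qquad B_k^\top B_{k-1}=c_kC. \tag{8}$$

*Here $\Lambda_0=1$, and both $\Lambda_k/\Lambda_{k-1}$ and $c_k$ lie in $[e^{-6\mu_k},1]$. If $F_k(0)=0$, then at every node $i$,*

$$|(Z_k)_i|\le\Lambda_{k-1}|(C\mathcal QV_{k-1})_i|. \tag{9}$$

***Proof.*** We construct block-diagonal isometries $E_k,E_k':\mathbb R^D\to\mathbb R^{4D}$ with orthogonal ranges. Their joint range will contain the range of $B_k$ and every node vector of $Z_k$. Choose $E_0,E_0'$ arbitrarily and put $B_0=E_0$.

The joint range at step $k-1$ fills half of each block. So there are block-diagonal isometries $A,A'$ whose ranges are orthogonal to it and to each other. Set

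$$E_k=B_{k-1}C^\top+A(I-CC^\top)^{1/2},\qquad E_k'=A'.$$

Then $\bar E=(E_k\ \ E_k')$ is an isometry. By induction and commutation with $\mathcal Q$,

$$\bar E^\top\mathcal QZ_{k-1}=(\Lambda_{k-1}C\mathcal QV_{k-1},\ 0).$$

The map $u\mapsto\Lambda_{k-1}F_k(u/\Lambda_{k-1})$ is again $\mu_k$-almost proximal. Apply Lemma 7 to it, obtaining $\pi,c,s,\Lambda$, and put

$$\pi_k(z)=\bar E\,\pi(\bar E^\top z),\qquad B_k=cE_k+sE_k',\qquad \Lambda_k=\Lambda\Lambda_{k-1},\qquad c_k=c .$$

The map $\pi_k$ is proximal by Proposition 6, and (8) follows by substitution. Inequality (9) holds because $\pi$ is 1-Lipschitz and $\pi(0)=0$. ∎

### B.3 Tying the Layers

Layer-dependent penalties can be merged into one convex penalty, provided that their proximal maps move the state by geometrically decreasing amounts.

**Lemma 9.** *Let $\pi_k=\mathrm{prox}_{\phi_k}$, $k\ge1$, be a finite or infinite sequence of proximal maps on $\mathbb R^m$, and let $\mathcal U_k\subset\mathbb R^m$ be nonempty. Suppose that, for some $R>0$ and $0<q<1$,*

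$$|\pi_k(u)|\le R,\qquad |u-\pi_k(u)|\le Rq^{2k}\qquad(u\in\mathcal U_k).$$

*Then there are $t_0>0$ and a finite, coercive, convex $\phi$ on $\mathbb R\times\mathbb R^m$ such that, with $t_k=t_0q^k$,*

$$\mathrm{prox}_\phi(t_{k-1},u)=(t_k,\pi_k(u))\qquad(u\in\mathcal U_k).$$

***Proof.*** Shift $\phi_k$ so that it vanishes at one point of $\pi_k(\mathcal U_k)$. This set has diameter at most $2R$, and $\phi_k$ has a subgradient of norm at most $Rq^{2k}$ at each of its points. Hence $|\phi_k|\le2R^2q^{2k}$ on it. For $u\in\mathcal U_k$, the supporting affine function

$$l_{k,u}(z)=\phi_k(\pi_k(u))+\langle u-\pi_k(u),z-\pi_k(u)\rangle$$

is therefore at most $4R^2q^{2k}$ when $|z|\le R$.

Let $\chi=1/q-1$, and choose $t_0$ with $\frac\chi2t_0^2(1-q)^2\ge6R^2$. Define

$$\phi(t,z)=\sup_{k,\ u\in\mathcal U_k}\Big\{\tfrac\chi2t^2-\tfrac\chi2(t-t_k)^2+l_{k,u}(z)\Big\}.$$

The expressions in braces are affine with uniformly bounded coefficients, so $\phi$ is finite and convex.

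Fix $v\in\mathcal U_j$ and $z=\pi_j(v)$. We claim that the term $(j,v)$ attains the supremum at $(t_j,z)$. For terms with $k=j$, this holds because $l_{j,u}(z)\le\phi_j(z)=l_{j,v}(z)$. For $k\ne j$, it holds because

$$l_{k,u}(z)-\phi_j(z)\le6R^2q^{2\min(j,k)}\le\tfrac\chi2(t_j-t_k)^2 .$$

Thus $(\chi t_j,v-z)\in\partial\phi(t_j,z)$. Since $(1+\chi)t_j=t_{j-1}$, this is the required identity.

Finally, replace $\phi$ by $\max\{\phi,\ t^2+|z|^2-R'\}$. This function is coercive. For large $R'$ it agrees with $\phi$ at all the points $(t_j,z)$ above, so it keeps their subgradients. ∎

Suppose that Lemma 9 applies to the maps of Lemma 8, where $\mathcal U_k$ is the set of node vectors of $\mathcal QZ_{k-1}$ over all instances. Then $Z^{(k)}=(t_k,Z_k)$ are the layers of a UGNN of width $4D+1$. To see this, take $\alpha=1$, $f=0$, $f_0(x)=(t_0,B_0F_0(x))$, and

$$(W_f,W_p)=\begin{cases}(0,0)&\text{on the clock and the memory},\\ (0,bI)&\text{on port }+,\\ (2bI,-bI)&\text{on port }-.\end{cases} \tag{10}$$

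With this choice, $I-W_f-W_p\widetilde L$ fixes the clock and acts as $\mathcal Q$ elsewhere. The UGNN is convex and has $\mathcal L=2b=a$.

### B.4 Programs for a Fixed-Point Equation

**Proposition 10.** *Let $J:\mathbb R^d\to\mathbb R^{2d}$ be an isometry, and let $C_\pm,W_x\in\mathbb R^{d\times d}$. Put*

$$T=J^\top\mathrm{diag}(C_+Q_+,\ C_-Q_-)\,J .$$

*Suppose that, for some $0<r<1$, we have $\|C_\pm\|\le r$ and $\|TY\|_\infty\le r\|Y\|_\infty$ on all graphs. Let $\varsigma$ be non-decreasing and 1-Lipschitz. Then the conclusion of Theorem 1(ii) holds for the solution of*

$$Y^*=\varsigma(TY^*+W_xX).$$

*If $\varsigma$ is smooth, the conclusion of Theorem 1(i) holds as well.*

***Proof.*** Define $Y_0=0$, $U_k=TY_k+W_xX$ and $Y_{k+1}=\varsigma(U_k)$. By contraction, there is a constant $c_0$ such that, on all instances,

$$\|Y_k-Y^*\|_\infty,\quad\|Y_{k+1}-Y_k\|_\infty,\quad\|U_k-U_{k-1}\|_\infty\ \le\ c_0r^k .$$

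Let $\gamma=\sqrt r$. In both programs below, each port has dimension $d$. The matrix $C$ is the identity on the memory and $C_\pm/\gamma$ on the ports, so $\|C\|\le1$. We write $p\in\mathbb R^{2d}$ for the port coordinates and $\xi=J^\top p$.

**Part (ii).** Take $D=3d$, $\eta_k=\gamma^{K-k}$ and $V_k=(W_xX,\ \eta_kJY_k)$ for $0\le k\le K$. The argument $C\mathcal QV_{k-1}$ has $\xi=\eta_kTY_{k-1}$. Writing $\eta=\eta_k$, we obtain (7) with

$$F_k(x,p)=\big(x,\ \eta J\varsigma(x+\xi/\eta)\big).$$

Let $\Sigma$ be an antiderivative of $\varsigma$, and consider the convex function

$$\Theta_0(x,p)=\tfrac12|x|^2+\eta^2\sum_j\Sigma(x_j+\xi_j/\eta).$$

Its gradient is $(1+2\eta)$-Lipschitz, because $|x|^2+|\eta x+\xi|^2\le(1+2\eta)(|x|^2+|p|^2)$. So $\nabla\Theta_0/(1+2\eta)$ is proximal, and it differs from $\nabla\Theta_0$ by a $2\eta$-Lipschitz map. The difference $\nabla\Theta_0-F_k=(\eta^2\varsigma(x+\xi/\eta),0)$ is also $2\eta$-Lipschitz. Hence we may take $\mu_k=4\eta_k$, and Lemma 8 gives $\Lambda_K\ge e^{-24/(1-\gamma)}$.

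There are finitely many layers and the sets $\mathcal U_k$ are bounded, so Lemma 9 applies. Let $g$ apply $J^\top$ to the port part of $\Lambda_K^{-1}B_K^\top Z_K$. By (8) the output is exactly $Y_K$. The gain is at most $\|W_x\|e^{24/(1-\gamma)}$, which does not depend on $K$.

**Part (i): the program.** Here the memory holds running totals, and the ports carry only rescaled increments. Take $D=4d$ and

$$V_k=\big(U_k,\ Y_{k+1},\ \gamma^{-k}J(Y_{k+1}-Y_k)\big).$$

Then $V_0$ is a node-wise Lipschitz function of $X$. Write $\eta=\gamma^k$. The argument $C\mathcal QV_{k-1}$ has $\xi=(U_k-U_{k-1})/\eta$, so its node vectors lie in the convex set $\mathcal S_k=\{(u,y,p):|\xi|\le c_0\eta\}$. We obtain (7) with

$$F_k(u,y,p)=\big(u+\eta\xi,\ y+\delta,\ J\delta/\eta\big),\qquad \delta=\varsigma(u+\eta\xi)-\varsigma(u).$$

Note that $F_k(0)=0$. In what follows, implied constants do not depend on $k$. Since $\varsigma''$ is bounded, the Jacobian of $F_k$ on $\mathcal S_k$ is

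$$\mathrm{diag}\big(I,\ I,\ J\,\mathrm{diag}(\varsigma'(u))\,J^\top\big)+O(\eta). \tag{11}$$

Now consider the globally defined function

$$\Theta_0=\tfrac12|u|^2+\tfrac12|y|^2+\sum_j\Big[\tfrac14\xi_j^2+\eta\big(\varsigma'(u_j)-\tfrac12\big)\big(1-\cos(\xi_j/\sqrt\eta)\big)\Big].$$

Since $\varsigma''$ and $\varsigma'''$ are bounded, its Hessian is everywhere

$$\mathrm{diag}\big(I,\ I,\ J\,\mathrm{diag}(h_j)\,J^\top\big)+O(\sqrt\eta),\qquad h_j=\tfrac12+\big(\varsigma'(u_j)-\tfrac12\big)\cos(\xi_j/\sqrt\eta)\in[0,1].$$

Its eigenvalues therefore lie in $[-\varepsilon,1+\varepsilon]$ for some $\varepsilon=O(\sqrt\eta)$. Consequently $\Theta=(\Theta_0+\frac\varepsilon2|\cdot|^2)/(1+2\varepsilon)$ has Hessian between $0$ and $I$, and $\nabla\Theta$ is proximal.

On $\mathcal S_k$ we have $h_j=\varsigma'(u_j)+O(\eta)$. Comparing with (11), the Jacobian of $F_k-\nabla\Theta$ is $O(\sqrt\eta)$ on this convex set. Thus $\mu_k=O(\gamma^{k/2})$.

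**Part (i): convergence.** Apply Lemma 8. Write $\approx$ for equality up to an error that decays geometrically in $k$, uniformly over instances and nodes. Let $V_\infty=(\lim_kU_k,\ Y^*,\ 0)$, which is uniformly bounded. Then

$$V_k\approx V_\infty,\qquad C\mathcal QV_{k-1}\approx V_\infty,\qquad \Lambda_k\approx\Lambda_\infty>0 .$$

By (8), $\Lambda_kB_kV_k$ is the orthogonal projection of $Z_k$ onto the range of $B_k$. So (9) gives, at every node,

$$|(Z_k-\Lambda_kB_kV_k)_i|^2\le\Lambda_{k-1}^2|(C\mathcal QV_{k-1})_i|^2-\Lambda_k^2|(V_k)_i|^2\approx0 .$$

For a memory vector $v$ we have $Cv=v$, so (8) gives $|B_kv-B_{k-1}v|^2=2(1-c_k)|v|^2$. The restriction of $B_k$ to the memory therefore converges geometrically to an isometry $B_\infty$. It follows that

$$Z_k\approx Z_\infty:=\Lambda_\infty B_\infty V_\infty .$$

The signal $Z_\infty$ lies in the memory block, so $\mathcal QZ_{k-1}\approx Z_\infty$ too. Hence $Z_k$ is uniformly bounded and $\mathcal QZ_{k-1}-Z_k\approx0$. These are the hypotheses of Lemma 9, which produces the UGNN.

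Let $g(t,z)$ be the $y$-component of $\Lambda_\infty^{-1}B_\infty^\top z$. Then $g(Z^{(k)})\approx Y^*$. The limit $(0,Z_\infty)$ is a fixed point of the continuous update (3), so it minimizes the convex energy (2). ∎

### B.5 Proofs of Theorems 1 and 4, and the Upper Bound in Theorem 5

We have $\mathrm{diag}(Q_+,Q_-)=(1-b)I+b\,\mathrm{diag}(I,-I)P$, which does not increase $\|\cdot\|_\infty$. So the bound on $T$ in Proposition 10 follows from $\|C_\pm\|\le r$.

***Proof of Theorem 1.*** Define

$$R=\frac{\kappa}{b\sqrt{b(2-b)}},\qquad s=(1-b)R,\qquad \tau=\frac1{1+(1-b)s},\qquad r=\tau R .$$

Then $s^2+\kappa^2/b^2=R^2$, and

$$r<1\iff R-(1-b)s<1\iff\kappa\sqrt{(2-b)/b}<1\iff a>a_\kappa .$$

Put

$$M_\pm=sI\pm W/b,\qquad N_\pm=RI\pm\tfrac{1-b}{2b}(W+W^\top).$$

From $W^\top W\preceq\kappa^2I$ we get

$$N_\pm\succeq\frac{R^2I+M_\pm^\top M_\pm}{2R}\succeq(M_\pm^\top M_\pm)^{1/2}.$$

In particular $N_\pm\succ0$. In the same way, $N_\pm\succeq(M_\pm M_\pm^\top)^{1/2}$. The singular value decomposition and the Cauchy–Schwarz inequality then give

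$$\langle x,M_\pm y\rangle^2\le\langle x,N_\pm x\rangle\langle y,N_\pm y\rangle .$$

Hence $C_\pm=rN_\pm^{-1/2}M_\pm N_\pm^{-1/2}$ has norm at most $r$. Since $N_++N_-=2RI$, the matrix

$$J=\frac1{\sqrt{2R}}\begin{pmatrix}N_+^{1/2}\\ N_-^{1/2}\end{pmatrix}$$

is an isometry. With these choices,

$$T=\tfrac\tau2(M_+Q_++M_-Q_-)=\tau\big((1-b)sI+WP\big)=(1-\tau)I+\tau WP .$$

The map $u\mapsto\tau u+(1-\tau)\sigma(u)$ is an increasing bijection with slopes in $[\tau,1]$. So we may define $\varsigma$ by

$$\varsigma\big(\tau u+(1-\tau)\sigma(u)\big)=\sigma(u).$$

This function is non-decreasing and 1-Lipschitz, and it is smooth when $\sigma$ is. Substituting $u=WPY^*+X$ shows that the solution of (1) satisfies $Y^*=\varsigma(TY^*+\tau X)$. Proposition 10 completes the proof. ∎

Expanding the squared modulus gives, for $0<|w|<1$,

$$|Q_\pm(1/w)|^2-1=\frac{b\,|1\mp w|^2}{2|w|^2}\left(a-2+2\,\frac{1-|w|^2}{|1\mp w|^2}\right). \tag{12}$$

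***Proof of Theorem 4.*** By (4) and (12), every nonzero eigenvalue $w$ satisfies $|Q_\pm(1/w)|>1$ for at least one sign. Assign it such a sign, using the same one for $\bar w$. Assign $+$ to the eigenvalue zero. In a suitable real basis, $W=\mathrm{diag}(W_+,W_-)$ according to these signs. On each block,

$$I-W_\pm P=A_\pm(I-C_\pm Q_\pm),\qquad A_\pm=I\pm\tfrac{1-b}bW_\pm,\qquad C_\pm=\pm\tfrac1bA_\pm^{-1}W_\pm .$$

A nonzero $w$ contributes the eigenvalue $\pm wQ_\pm(1/w)/b\ne0$ to $A_\pm$, and the eigenvalue $1/Q_\pm(1/w)$ to $C_\pm$. The eigenvalue zero contributes $1$ and $0$. So $A_\pm$ is invertible and $C_\pm$ has spectral radius below one. After a further change of basis in each block, $\|C_\pm\|<1$.

Let $J$ embed the two blocks in the two ports, and pad $C_\pm$ with zeros. Now apply Proposition 10 with $\varsigma$ the identity, absorbing $A_\pm^{-1}$ and the changes of basis into $W_x$ and $g$. ∎

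***Proof of the upper bound in Theorem 5.*** Replace $Q_-$ by $I$ throughout, and set $W_f=W_p=0$ on port $-$ in (10). Then $W_p\succeq0$, and the proofs in Sections B.1–B.4 are unchanged. Take

$$J=\frac1{\sqrt{2-b}}\begin{pmatrix}I\\ \sqrt{1-b}\,I\end{pmatrix},\qquad C_\pm=\pm\frac{2-b}bW,\qquad r=\frac{\kappa(2-b)}b .$$

Then $T=\frac1bWQ_+-\frac{1-b}bW=WP$, whose operator norm in $\|\cdot\|_\infty$ is at most $\kappa\le r$. Also $r<1$ exactly when $a>4\kappa/(1+\kappa)$. Apply Proposition 10 with $\varsigma=\sigma$ and $W_x=I$. ∎

## Appendix C. Proofs Related to the Lower Bound

### C.1 A Product Inequality

The following lemma is a variant of a classical consequence of Berger's power inequality: $\|A^k\|\le2$ when $A$ has numerical radius at most one (see Pearcy, 1966).

**Lemma 11.** *Let $A$ be a complex matrix with $|\langle x,Ax\rangle|\le|x|^2$ for all $x$. Let $S_1,\dots,S_k$ be Hermitian with $0\preceq S_j\preceq I$. Then $\|S_kA\cdots S_1A\|\le2$.*

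***Proof.*** Take inner products to be conjugate-linear in the first argument. For any vectors $v_0,\dots,v_k$, let $v(t)=\sum_je^{ijt}v_j$. Averaging $\mathrm{Re}\,e^{it}\langle v(t),Av(t)\rangle\le|v(t)|^2$ over $t\in[0,2\pi]$ gives

$$\mathrm{Re}\sum_{j=1}^k\langle v_j,Av_{j-1}\rangle\le\sum_{j=0}^k|v_j|^2 .$$

Now let $x_j=S_jAx_{j-1}$. Since $S_j^2\preceq S_j$, we have $|x_j|^2\le\langle x_j,Ax_{j-1}\rangle$. Applying the last display to $x_0,\dots,x_{k-1},x_k/2$ yields

$$\sum_{j=1}^{k-1}|x_j|^2+\tfrac12|x_k|^2\le\sum_{j=0}^{k-1}|x_j|^2+\tfrac14|x_k|^2 .$$

Therefore $|x_k|\le2|x_0|$. ∎

### C.2 Proof of Theorem 2

Define the lens

$$\Omega=\{\lambda\in\mathbb C:\ |Q_+(\lambda)|\le1,\ |Q_-(\lambda)|\le1\}.$$

It is compact and convex, with $0$ in its interior and $1$ on its boundary. Choose an eigenvalue $w$ with $a<a(w)$. It is nonzero, since $a(0)=0$. By (12), the point $\lambda_0=1/w$ lies in the interior of $\Omega$, and $|\lambda_0|>1$.

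Some entry $h(\lambda)=\langle e',(I-\lambda W)^{-1}e\rangle$, with coordinate vectors $e,e'$, has a pole at $\lambda_0$. Write $h=h_1/h_2$ with coprime polynomials, so that $h_2(\lambda_0)=0\ne h_1(\lambda_0)$.

Let $\varpi$ be the harmonic measure of the simply connected domain $\mathrm{int}\,\Omega\setminus[0,1]$, seen from $\lambda_0$. The slit $[0,1]$ has mass $\beta\in(0,1)$. Let $\nu$ be the normalized restriction of $\varpi$ to the slit. For a polynomial $\Phi$, subharmonicity gives $\log|\Phi(\lambda_0)|\le\int\log|\Phi|\,d\varpi$ (Ransford, 1995, Chapter 4). By Jensen's inequality,

$$|\Phi(\lambda_0)|\le\|\Phi\|_{L^2(\nu)}^\beta\ \big(\max_\Omega|\Phi|\big)^{1-\beta}. \tag{13}$$

All of these objects depend only on $W$ and $a$. Now fix a UGNN and a depth $K$, and let $\epsilon>0$ be any upper bound on the left side of (5).

**Step 1: smoothing.** Convolve $\mathrm{prox}_{\alpha\phi}$, $f_0$, $f$ and $g$ with a smooth probability density supported in a ball of radius $\delta$. Each map changes uniformly by $O(\delta)$ and acquires bounded second derivatives. No Lipschitz constant increases. By Proposition 6, the smoothed proximal map has a symmetric Jacobian between $0$ and $I$.

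There are only $K$ layers, and $P$ does not increase $\|\cdot\|_\infty$. So the output changes by $O(\delta)$, uniformly over instances. Fix $\delta$ so that the smoothed network has error at most $2\epsilon$.

**Step 2: the instances.** For $\lambda_1,\dots,\lambda_N\in[0,1]$, take the nodes $\omega\in\{\pm1\}^N$ and set

$$P(\omega,\omega')=\prod_{j=1}^N\frac{1+\lambda_j\omega_j\omega_j'}2,\qquad X(\omega)=\sin\Big(N^{-1/2}\sum_j\omega_j\Big)e .$$

This $P$ is the standard noise operator on the cube. The function $\omega_j$ is an eigenvector with eigenvalue $\lambda_j$. Let $o(\omega)$ be the $e'$-component of the UGNN output, and let $y(\omega)$ be that of $Y^*=(I-WP)^{-1}X$. With $\mathbb E$ denoting the average over nodes, Bessel's inequality gives

$$\sum_{j=1}^N\big(\mathbb E[\omega_j(o-y)]\big)^2\le4\epsilon^2. \tag{14}$$

For the IGNN we can compute directly that

$$\sqrt N\,\mathbb E[\omega_1y]=h(\lambda_1)\,\sqrt N\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})=e^{-1/2}h(\lambda_1)+O(1/N). \tag{15}$$

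**Step 3: the response to one coordinate.** Replace the term $N^{-1/2}\omega_1$ in the input by $\theta\omega_1$. Let $P'$ be the noise operator on the other $N-1$ coordinates. It satisfies $0\preceq P'\preceq I$.

At $\theta=0$, all layers are independent of both $\omega_1$ and $\lambda_1$. Their derivatives in $\theta$ at this point have the form $\omega_1\dot Z_k$, where $\dot Z_k$ is a signal on the smaller cube. Differentiating (3) gives

$$\dot Z_{k+1}=S_k\big(A(\lambda_1)\dot Z_k+\dot F\big),\qquad A(\lambda)=I-\alpha\big(W_f+W_p(I-\lambda P')\big).$$

Here $S_k$ collects the node-wise Jacobians of the smoothed proximal map, so $0\preceq S_k\preceq I$. Also

$$\|\dot Z_0\|_{\rm rms}\le\mathrm{Lip}(f_0),\qquad \|\dot F\|_{\rm rms}\le\alpha\,\mathrm{Lip}(f).$$

The quantities $S_k$, $\dot Z_0$, $\dot F$ and the Jacobian of $g$ are all evaluated at $\theta=0$, so none depends on $\lambda_1$. Therefore, for fixed $\lambda_2,\dots,\lambda_N$, the function

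$$R(\lambda_1)=\partial_\theta\,\mathbb E[\omega_1o]\big|_{\theta=0}$$

is a polynomial in $\lambda_1$.

By Step 1 and the chain rule, $|\partial_\theta^2o|$ is bounded independently of $N$, $\theta$, $\omega$ and the $\lambda_j$. Also $\mathbb E[\omega_1o]=0$ at $\theta=0$. Taylor expansion up to $\theta=N^{-1/2}$ now gives

$$\sqrt N\,\mathbb E[\omega_1o]=R(\lambda_1)+O(N^{-1/2}). \tag{16}$$

Draw $\lambda_1,\dots,\lambda_N$ independently from $\nu$. By symmetry, the $N$ terms in (14) have equal expectations. So by (15) and (16), for large $N$ there is a choice of $\lambda_2,\dots,\lambda_N$ for which

$$\|R-e^{-1/2}h\|_{L^2(\nu)}\le3\epsilon. \tag{17}$$

**Step 4: the bound on the lens.** Put $H_\pm=\alpha(W_f+W_p(I\mp P'))$. Convexity and the step-size condition give $0\preceq H_\pm\preceq aI$. For a complex unit vector $x$ and any $\lambda\in\mathbb C$,

$$\langle x,A(\lambda)x\rangle=1-\frac{1+\lambda}2s_+-\frac{1-\lambda}2s_-,\qquad s_\pm=\langle x,H_\pm x\rangle\in[0,a].$$

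This expression is affine in $(s_+,s_-)$. At the corners $(0,0)$, $(a,a)$, $(0,a)$ and $(a,0)$ it equals $1$, $1-a$, $Q_+(\lambda)$ and $Q_-(\lambda)$. For $\lambda\in\Omega$, all four have modulus at most one. So Lemma 11 applies to $A(\lambda)$, and unrolling the recursion for $\dot Z_k$ gives

$$\max_\Omega|R|\le2\,\mathrm{Lip}(g)\big(\mathrm{Lip}(f_0)+K\alpha\,\mathrm{Lip}(f)\big)\le2KG. \tag{18}$$

**Step 5: conclusion.** Apply (13) to $\Phi=h_2R-e^{-1/2}h_1$. By (17) and (18), there are $c_1,c_2$ depending only on $W$ and $a$ such that

$$0<e^{-1/2}|h_1(\lambda_0)|\le(c_1\epsilon)^\beta\big(c_2(1+KG)\big)^{1-\beta}.$$

This is (5) with $p=(1-\beta)/\beta$. ∎

The proof never uses that the penalty is the same in every layer. To restrict to simple regular graphs, first make the $\lambda_j$ rational by continuity, so that $\Delta P$ is an integer matrix for some integer $\Delta$. Replace each node by a group of $2\Delta$ copies with the same input. Join groups $i\ne j$ by a $\Delta P_{ij}$-regular bipartite graph, and place a $\Delta P_{ii}$-regular graph inside group $i$. The result is simple and $\Delta$-regular, and both models give each copy the output of its original node.

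### C.3 Proofs of Corollary 3 and the Lower Bound in Theorem 5

***Proof of Corollary 3.*** The eigenvalues of $W$ are $\pm i\kappa$, so Theorem 2 covers the identity.

For tanh take $u_0=0$, and for ReLU take $u_0=1/8$. In both cases $\sigma(u_0+t)=u_0+t+O(t^2)$. The vector $x_0=u_0(I-W)\mathbf 1$ has norm at most $1/2$, so $x_0+\delta X$ is a valid input for $0<\delta\le1/2$. On this input, the signal $u_0\mathbf 1+\delta(I-WP)^{-1}X$ satisfies (1) up to a residual $O(\delta^2)$. By contraction it is within $O(\delta^2)$ of the fixed point, uniformly over instances.

Suppose a UGNN has error at most $\epsilon\in(0,1/4]$ for this IGNN. Precompose its encoders with $x\mapsto x_0+\delta x$, and replace $g$ by $(g-u_0\mathbf 1)/\delta$. The gain is unchanged, and the new UGNN approximates the linear IGNN with error $\epsilon/\delta+O(\delta)$. Take $\delta=\sqrt\epsilon$ and apply Theorem 2. ∎

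***Proof of the lower bound in Theorem 5.*** If $W_p\succeq0$, then $H_--H_+=2\alpha W_pP'\succeq0$ in Step 4. So $s_+\le s_-$, and only the corners $(0,0)$, $(a,a)$ and $(0,a)$ are needed. The proof of Theorem 2 therefore works with the disc $\Omega=\{|Q_+(\lambda)|\le1\}$. The pole $\lambda_0=-1/\kappa$ lies in its interior exactly when $b(1+1/\kappa)<2$, that is, when $a<4\kappa/(1+\kappa)$. ∎

## Appendix D. A Counterexample to Linear Equivalency by a Change of Basis

In this section we use the row-vector convention of Yang et al. (2021). Their Theorem 9 concerns the unique solution of $Y^*=PY^*W+X$. It asserts that there are $Y'$ arbitrarily close to $Y^*$, a right-invertible $T$, a symmetric $W^s$ and a matrix $\widetilde W$ with

$$Y'T=PY'TW^s+X\widetilde W .$$

Take two disjoint edges, so that $P=\mathrm{diag}(I_2,-I_2)$ in an orthonormal eigenbasis. Take $W$ as in Corollary 3, and let $X$ have blocks $I\mp W$. Then both blocks of $Y^*$ equal $I$.

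For $Y'$ near $Y^*$, with blocks $Y'_\pm$, the asserted equation becomes

$$T(I\mp W^s)=A_\pm\widetilde W,\qquad A_\pm=(Y'_\pm)^{-1}(I\mp W).$$

Adding and subtracting these equations gives $TW^s=W'T$, where $W'=(A_--A_+)(A_++A_-)^{-1}$. As $Y'\to Y^*$ we have $W'\to W$, so $W'$ has a non-real eigenvalue once $Y'$ is close enough. If $v$ is a corresponding left eigenvector, then $vT\ne0$ is a left eigenvector of $W^s$ with the same eigenvalue. This is impossible for a real symmetric matrix. ∎
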